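\documentclass[aps,pre,onecolumn,10pt]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\ee}{\mathbf e}
\newcommand{\cP}{\mathcal P}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}

\begin{document}

\title{A cascade of large deviation speeds and a breakdown of the Parisi ansatz\\ in the odd $p$-spin spherical model in a field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the probability that the free energy of the pure $p$-spin spherical model ($p\ge3$, Gaussian couplings among distinct spins) exceeds its typical value, at any positive temperature and in any nonzero uniform magnetic field. For odd $p$, each of the speeds $N,N^2,\dots,N^p$ governs a nonempty interval of free energies. For even $p$, only $N$ and $N^p$ do. We find the exact rate function in the interior of every interval, and a variational formula for the replicated partition function at all negative replica numbers. For odd $p$ and sufficiently negative replica number, we prove that the Parisi ansatz gives the wrong value, with one step of replica symmetry breaking or with more. In that regime, states magnetized along and against the field coexist with positive probability under the tilted law of the disorder.
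\end{abstract}

\maketitle

\section{Disordered systems and the speed of rare fluctuations}

The free energy of a mean-field spin glass is self-averaging, and its rare fluctuations are very asymmetric. One exceptionally good state is enough to lower it, whereas to raise it one must spoil all the good states at once. We study the second kind of event. Write $\Phi_N=N^{-1}\log Z_N$, so that a high free energy means a low $\Phi_N$. The problem is to find the speed $v_N$ and the rate function $I$ in
\begin{equation}
\Prob(\Phi_N\le x)=\exp[-v_N(I(x)+o(1))].
\end{equation}
When $v_N=N$, the rate function is dual to the scaled cumulant generating function (SCGF) at negative replica number $k=-\lambda$,
\begin{equation}\label{eq:Gamma}
\Gamma(\lambda)=-\lim_{N\to\infty}\frac1N\log\E Z_N^{-\lambda}.
\end{equation}
Deviations with $v_N\gg N$ are called very large.

For Ising spins, positive replica numbers are described by a Parisi formula \cite{Tal07,CGKLM}. At negative replica number and zero field, Dotsenko, Franz and M\'ezard \cite{DFM} predicted that $\Gamma$ is linear, which forces $v_N\gg N$. Proofs are given in \cite{Jag,Chen23}. For two-body interactions, the speed $N^2$ appears in random matrix theory \cite{BAG,DM} and in the replica analysis of Parisi and Rizzo \cite{PR}.

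Our starting point is the work of Pastore, Di Gioacchino and Rotondo \cite{PDR} on the $p$-spin spherical model. They computed the SCGF in a uniform field with a one-step replica symmetry breaking (1RSB) ansatz. From its numerical evaluation, shown for $p=3$, they concluded that any nonzero field restores the speed $N$ at all free energies. For a Gaussian random field, Lacroix-A-Chez-Toine, Fyodorov and Le Doussal \cite{LFD} predicted instead that the speed-$N$ rate function of the ground state diverges at a finite ``wall'', and they pointed out the disagreement. The case $p=2$ had been studied in \cite{FLD} and solved in \cite{DZ}. Huang and Sellke \cite{HS} proved, for ground states in a Gaussian field, that the speed changes from $N$ to at least $N^2$. To our knowledge, the actual speed beyond the wall has not been determined for $p\ge3$.

In this manuscript we solve the problem for the model of \cite{PDR}, for $p\ge3$, positive temperature and nonzero uniform field, except at finitely many threshold values of $x$. For odd $p$ there are $p$ walls. The speed takes each of the values $N,N^2,\dots,N^p$ in turn, and beyond the last wall the event is impossible. For even $p$ the speed jumps from $N$ to $N^p$. We also compute $\Gamma$ for all $\lambda>0$. For odd $p$ and large $\lambda$ it differs from the Parisi prediction, and further steps of replica symmetry breaking do not repair the discrepancy. What fails is the assumption that all replicas have the same magnetization. This recalls the vector breaking proposed for other systems by Dotsenko and M\'ezard \cite{DoM}.

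Several ideas in the proofs come from earlier work. Convexity improves Gaussian lower tails in \cite{PV,Chen23}. Hermite expansions control disorder chaos in \cite{Cha}, and are combined with spin symmetries in \cite{CKS}. Our treatment of $\Gamma$ uses Subag's band free energies \cite{Sub} and successive Gaussian conditioning in the manner of Bolthausen \cite{Bol}.

Section~\ref{sec:results} defines the model and states the results. Section~\ref{sec:very} treats the speeds $N^2,\dots,N^p$, and Section~\ref{sec:neg} treats negative replicas and the speed $N$. Section~\ref{sec:disc} discusses what remains open. Technical lemmas are proved in the appendices.

\section{Large deviations of the $p$-spin spherical model in a uniform field}\label{sec:results}

For a symmetric tensor $G\in\Sym^p(\R^N)$ write $G(u)=G\cdot u^{\otimes p}$ and $\|G\|_\infty=\max_{|u|=1}|G(u)|$. Let $\mathcal M_p$ be the subspace of multilinear forms,
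\[
G(u)=\sqrt{p!}\sum_{|\mathsf I|=p}g_{\mathsf I}u_{\mathsf I},\qquad u_{\mathsf I}=\prod_{i\in\mathsf I}u_i,\qquad |G|^2=\sum g_{\mathsf I}^2 .
\]
Take $G$ standard Gaussian in $\mathcal M_p$, put $\ee=(1,\dots,1)/\sqrt N$, and define
\begin{equation}
Z_N=\int_S\exp\big[b\sqrt N\,G(u)+Nhm\big]\,du,\qquad m=u\cdot\ee .
\end{equation}
Here $S$ is the unit sphere, and all spheres carry their uniform probability measure. This is the model of \cite{CS,PDR}, with $u=\sigma/\sqrt N$, $b=\beta J/\sqrt2$, and $\beta$ absorbed into $h$. We fix $p\ge3$, $b>0$ and $h>0$, and set $\xi(q)=b^2q^p$. Brackets $\langle\cdot\rangle$ denote Gibbs averages, and constants $c,C>0$ do not depend on $N$. Jensen's inequality gives $\Phi_N\ge0$.

We use the Crisanti--Sommers formula \cite{CS,Tal06,Chen13}, as stated in \cite[Theorem 1.1 and Lemma 1.2]{HS}. Let $\zeta$ be a polynomial with nonnegative coefficients and $\zeta(0)=0$. For the centered Gaussian Hamiltonian on $S$ with covariance $N\zeta(u\cdot u')$, the quantity $N^{-1}\E\log Z$ converges to
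\begin{equation}\label{eq:CS}
\cP(\zeta)=\min_\gamma\frac12\Big[\int_0^1\gamma\zeta'\,dq+\int_0^{\hat q}\frac{dq}{\hat\gamma(q)}+\log(1-\hat q)\Big],\qquad\hat\gamma(q)=\int_q^1\gamma .
\end{equation}
The minimum is over nondecreasing $\gamma:[0,1]\to[0,1]$ equal to $1$ on some interval $[\hat q,1]$ with $\hat q<1$, and it is attained. Hence $\cP$ is Lipschitz and strictly increasing in each coefficient of $\zeta$.

For $1\le j\le p$, $0\le s\le1$ and $|m|<1$, define
\begin{gather}
a_l(m)=b\binom pl^{1/2}m^{p-l}(1-m^2)^{l/2},\qquad
\zeta_{j,s,m}(r)=s^2a_j(m)^2r^j+\sum_{l=j+1}^pa_l(m)^2r^l,\\
A_{j,s}(m)=\tfrac12\log(1-m^2)+\cP(\zeta_{j,s,m}).
\end{gather}
The walls $x_j$ are given by
\begin{equation}\label{eq:T}
\mathcal T[A]=\inf_{t\in\R}\,\sup_{|m|<1}\,[hm+tm^p+A(m)],\qquad x_j(s)=\mathcal T[A_{j,s}],\qquad x_j=x_j(0).
\end{equation}
Each $x_j(s)$ is continuous in $s$, and $x_j(1)=x_{j-1}$ for $j\ge2$. We also set $x_0=\sup_m[hm+A_{1,1}(m)]$ and $x_*=\cP(\xi)$. These are the typical values of $\Phi_N$ with and without the field (Section~\ref{sec:dec}).

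\begin{lemma}\label{lem:walls}
For odd $p$, each $x_j(s)$ is strictly increasing, $x_0>x_1>\dots>x_p>0$, and $x_{p-1}>x_*$. For even $p$, one has $x_0>x_1=\dots=x_{p-1}=x_*>x_p=0$, and $x_p(s)=\cP(s^2\xi)$.
\end{lemma}

\begin{proof}
We have $A_{j,s}(m)=A_{j,s}(0)+O(m^2)$, and $A_{j,s}(0)=x_*$ if $j<p$. Since $h>0$, for each $t$ the supremum in \eqref{eq:T} exceeds $A_{j,s}(0)$ and is attained at some $0<|m|<1$. In particular $x_0>x_*$.

For odd $p$ the supremum diverges as $|t|\to\infty$. The infimum is therefore attained and exceeds $A_{j,s}(0)$. Given $s<s'$, take $t$ optimal for $s'$ and then $m$ optimal for $(s,t)$. As $a_j(m)\ne0$, we have $A_{j,s}(m)<A_{j,s'}(m)$, and so $x_j(s)<x_j(s')$. Also $x_0\ge x_1(1)$.

For even $p$, letting $t\to-\infty$ gives $\mathcal T[A_{j,s}]=A_{j,s}(0)$.
\end{proof}

The construction \eqref{eq:T} has a geometrical meaning. For odd $p$, $\mathcal T[A]$ is the height at abscissa zero of the concave envelope of the curve $(m^p,\,hm+A(m))$. The field gives this curve a vertical tangent at $m=0$. The envelope therefore passes above that point, along a chord joining a negative and a positive magnetization.

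\subsection{From negative replicas to the scaled cumulant generating function}

Put
\begin{gather}
\cJ(s)=\tfrac12(s^2-1)-\log s,\qquad
\omega(a)=\min_{s>0}[as+\cJ(s)]=\tfrac a4\big(\sqrt{a^2+4}-a\big)+\operatorname{arsinh}\tfrac a2,\\
\vartheta(q,q')=\xi(q)-\xi(q')-\xi'(q')(q-q').
\end{gather}
A \emph{chain of mass} $\lambda$ consists of integers $n\ge1$ and $D\ge0$, positive weights $\lambda_1,\dots,\lambda_n$ with sum $\lambda$, a vector $\mathbf m\in\R^n$, and symmetric matrices
\[
\mathbf m\mathbf m^{\mathsf T}=Q^0\preceq Q^1\preceq\dots\preceq Q^D,\qquad Q^D_{aa}<1 .
\]
Set $Q^{-1}=0$ and $\Lambda=\diag(\lambda_a)$. Let $s_{d,1},\dots,s_{d,n}$ be the square roots of the eigenvalues of
\[
\Lambda\,[\xi'(Q^d)-\xi'(Q^{d-1})]\,\Lambda\,[Q^{d+1}-Q^d],
\]
where $\xi'$ acts entrywise. Both brackets are positive semidefinite, so the eigenvalues are nonnegative.

\begin{theorem}\label{thm:scgf}
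For every $\lambda>0$ the limit \eqref{eq:Gamma} exists, and it is the supremum over chains of mass $\lambda$ of
\begin{equation}\label{eq:chain}
\sum_a\lambda_a\Big[hm_a+A_{1,0}\big(\sqrt{Q^D_{aa}}\big)\Big]
-\frac12\sum_{d=0}^D\sum_{a,a'}\lambda_a\lambda_{a'}\vartheta(Q^d_{aa'},Q^{d-1}_{aa'})
+\sum_{d=0}^{D-1}\sum_{i=1}^n\omega(s_{d,i}).
\end{equation}
The same holds for the isotropic model, in which $G$ is standard Gaussian in $\Sym^p(\R^N)$.
\end{theorem}

In \eqref{eq:chain} the replicas split into $n$ groups, each with its own magnetization. A Parisi matrix has equal row sums, and at the saddle point it gives all replicas the same magnetization $m$. For $k<0$ that ansatz predicts $\lim(kN)^{-1}\log\E Z_N^k$ by maximizing over $m$ and minimizing over $\gamma$ the functional
\begin{equation}
\mathcal C_k(m,\gamma)=hm+\frac12\Big[k\,\xi(m^2)+\int_{m^2}^1\gamma\xi'\,dq+\int_{m^2}^{\hat q}\frac{dq}{\hat\gamma(q)}+\log(1-\hat q)\Big].
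\end{equation}
Now $\gamma$ takes values in $[k,1]$, with $\hat q\ge m^2$ and $\hat\gamma>0$ on $[m^2,1)$. Up to normalization, the functional of \cite{PDR} is obtained by taking $\gamma$ of 1RSB form and eliminating $m$ through $\partial_m\mathcal C_k=0$; their $\hat q_-$ is $m^2$. Let $\gamma_*$ minimize \eqref{eq:CS} for $\zeta=\xi$. It has at most one step of replica symmetry breaking \cite{CS,Tal06}.

\begin{theorem}\label{thm:fail}
Let $p$ be odd.

(i) For all $k<0$,
\[
\lim_{N\to\infty}\frac1{kN}\log\E Z_N^k\ \ge\ x_1>x_*,\qquad\text{whereas}\qquad
\sup_m\mathcal C_k(m,\gamma_*)\le x_*+C|k|^{-1/(2p-1)},
\]
with $C$ independent of $k$. Thus, for all sufficiently negative $k$, the Parisi prediction is strictly below the true value. This holds for either order of optimization, and with one or more steps of replica symmetry breaking.

(ii) Let $\E_\lambda$ be the expectation under the law proportional to $Z_N^{-\lambda}\,d\Prob$. There are $c,\lambda_0>0$ such that, for every $\lambda\ge\lambda_0$,
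\[
\liminf_{N\to\infty}\E_\lambda\min\big\{\langle\mathbf 1_{m\ge c}\rangle,\ \langle\mathbf 1_{m\le-c}\rangle\big\}\ge c .
\]
\end{theorem}

\subsection{Rate functions and the cascade of speeds}

The speed $N^2$ involves the spectrum of a random matrix. For a real symmetric matrix with density proportional to $e^{-N\Tr M^2/2}$, the spectral measure satisfies a large deviation principle at speed $N^2$ with good rate function \cite{BAG}
\begin{equation}
\mathcal I(\mu)=\frac12\int\theta^2\,d\mu-\frac12\iint\log|\theta-\theta'|\,d\mu\,d\mu-\frac38-\frac14\log2 .
\end{equation}
It vanishes only at the semicircle law $\mu_{\rm sc}$ of radius $\sqrt2$.

Let $w$ and $\alpha$ be positive probability vectors. Consider the model on a product of spheres of dimensions $(w_i+o(1))N$ with covariance $N\zeta(\sum_i\alpha_iq_i)$, where $q_i$ is the overlap on the $i$th sphere. This covariance is convex for $q_i\in[0,1]$. By \cite[Theorem 1.3]{BS}, $N^{-1}\E\log Z$ therefore has a limit $\cP_{w,\alpha}(\zeta)$, given there by a Parisi formula. For $\mu=\sum_iw_i\delta_{\theta_i}$ define
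\begin{equation}\label{eq:F}
\mathcal F_m(\mu)=\sup_\alpha\Big[a_2(m)\sum_i\alpha_i\theta_i+\frac12\sum_iw_i\log\frac{\alpha_i}{w_i}+\cP_{w,\alpha}(\zeta_{2,0,m})\Big].
\end{equation}
By Laplace's method, this is the limit of $N^{-1}\E\log Z$ for the spherical model with covariance $N\zeta_{2,0,m}$ plus the term $Na_2(m)\,y\cdot My$, when the eigenvalues of $M$ are the quantiles of $\mu$. So $\mathcal F_m$ is Lipschitz for the uniform distance $W_\infty$ between quantile functions. It extends, with the same interpretation, to all compactly supported $\mu$. Put
\[
X(\mu)=\mathcal T\big[m\mapsto\tfrac12\log(1-m^2)+\mathcal F_m(\mu)\big].
\]
Then $X(\delta_0)=x_2$. Also $X(\mu_{\rm sc})=x_1$, because the Gaussian spectrum converges to $\mu_{\rm sc}$ in $W_\infty$.

\begin{theorem}\label{thm:cascade}
For $1\le j\le p$ and $x_j<x<x_{j-1}$,
\[
\lim_{N\to\infty}-\frac1{N^j}\log\Prob(\Phi_N\le x)=I_j(x)\in(0,\infty),
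\]
where
\begin{align}
I_1(x)&=\sup_{\lambda>0}\,[\Gamma(\lambda)-\lambda x],\\
I_2(x)&=\inf\{\mathcal I(\mu):\ \mu\text{ centered and compactly supported},\ X(\mu)\le x\},\\
I_j(x)&=\cJ(s)/j!\qquad\text{for $j\ge3$, where $s\in(0,1)$ solves $x_j(s)=x$.}
\end{align}
For $x<x_p$ the probability is zero for all large $N$.
\end{theorem}

By Lemma~\ref{lem:walls}, all $p$ intervals are nonempty for odd $p$. For even $p$, only the first and the last are.

\section{Very large deviations beyond the first wall}\label{sec:very}

Besides Gaussian concentration, we use three standard facts.
\begin{itemize}
\item For a standard Gaussian tensor in any subspace of $\Sym^l(\R^N)$, a net argument gives $\|G\|_\infty\le C_R\sqrt N$ outside an event of probability $e^{-RN}$.
\item Marginals of log-concave functions are log-concave \cite{Pre}. As $\Phi_N$ is convex in $G$, the function $I_{j,N}(x)=-N^{-j}\log\Prob(\Phi_N\le x)$ is convex.
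\item If the law of $Y$ has relative entropy $H$ with respect to that of a standard Gaussian vector $g$, there is a coupling with $\E|Y-g|^2\le2H$ \cite{Tal96}.
\end{itemize}
``With overwhelming probability'' means with probability at least $1-Ce^{-N^c}$.

\subsection{Decomposition of the couplings along the field}\label{sec:dec}

Let $\cH_l=\mathcal M_l\cap\Sym^l(\ee^\perp)$ and $\cH_0=\R$. These are the spaces of harmonic multilinear polynomials; see \cite[Section 2]{Fil}. The space $\cH_l$ is spanned by the products $\prod_{r=1}^l(u_{i_r}-u_{j_r})$ with $2l$ distinct indices, and has dimension $n_l=\binom Nl-\binom N{l-1}\sim N^l/l!$. The $\cH_l$ are pairwise inequivalent irreducible representations of the permutation group (the Specht modules of shape $(N-l,l)$).

For $G_l(u)=\sqrt{l!}\sum_{|\mathsf B|=l}f_{\mathsf B}u_{\mathsf B}$ in $\cH_l$, let $\iota_lG_l\in\mathcal M_p$ have the coefficients
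\[
g_{\mathsf I}=\binom{N-2l}{p-l}^{-1/2}\sum_{\mathsf B\subset\mathsf I}f_{\mathsf B}.
\]
The map $\iota_l$ commutes with permutations and preserves the norm of the spanning products. By Schur's lemma, the $\iota_l$ are isometries with orthogonal ranges. Counting dimensions gives $G=\sum_{l=0}^p\iota_lG_l$, with independent standard Gaussians $G_l\in\cH_l$.

Write $u=m\ee+\sqrt{1-m^2}\,y$, with $y$ in the unit sphere $S'$ of $\ee^\perp$.

\begin{lemma}\label{lem:dec}
Uniformly in $G\in\mathcal M_p$ and $u\in S$,
\[
bG(u)=\sum_{l=0}^pa_l(m)G_l(y)+O\big(N^{-1/2}\max_l\|G_l\|_\infty\big).
\]
\end{lemma}

This lemma and the next two are proved in Appendix~\ref{app:cov}. Set $t=bG_0/\sqrt N$ and
\begin{equation}
F_m=\frac1N\log\int_{S'}e^{\sqrt N\sum_{l\ge1}a_l(m)G_l(y)}dy,\qquad
\hat\Phi_N=\sup_m\big[hm+tm^p+\tfrac12\log(1-m^2)+F_m\big].
\end{equation}
When $\max_l\|G_l\|_\infty\le C\sqrt N$, the functions $m\mapsto F_m$ are bounded and equicontinuous. Lemma~\ref{lem:dec} and Laplace's method then give
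\begin{equation}\label{eq:proxy}
\Phi_N=\hat\Phi_N+o(1)\qquad\text{uniformly on }\{\max_l\|G_l\|_\infty\le C\sqrt N\}.
\end{equation}

For odd $p$ the norm restriction is automatic in the lower tail. Indeed, the functions $a_l$ are linearly independent, so Lemma~\ref{lem:dec} implies $\max_l\|G_l\|_\infty\le C\|G\|_\infty$ for large $N$. An odd form takes the value $\|G\|_\infty$ and is $C\|G\|_\infty$-Lipschitz. It thus exceeds half this value on a cap of measure $e^{-CN}$, which yields
\begin{equation}\label{eq:coerc}
\max_l\|G_l\|_\infty\le C\sqrt N\,(1+\Phi_N)\qquad(p\text{ odd}).
\end{equation}

Next we compare $G_l$ with an isotropic tensor. Adding an independent Gaussian, complete it to a standard Gaussian $\tilde G_l\in\Sym^l(\ee^\perp)$. Put
\[
K_l(y,y')=\E\,G_l(y)G_l(y'),\qquad\cD=\{u:\max_i|u_i|\le N^{-0.49}\},\qquad\eta=N^{-0.47}.
\]

\begin{lemma}\label{lem:cov}
Uniformly in $y,y'\in S'\cap\cD$, we have $K_l(y,y)=1-o(1)$ and $|K_l(y,y')|\le C(|y\cdot y'|+\eta)^l$. For a uniform permutation $\pi$, we have $|y\cdot\pi y'|\le\eta$ with overwhelming probability.
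\end{lemma}

\begin{lemma}\label{lem:typ}
Fix $c_1,\dots,c_p$. Then $N^{-1}\log\int\exp[\sqrt N\sum_lc_lG_l(y)]\,dy$ tends to $\cP(\sum_lc_l^2r^l)$ in mean and in probability, whether the integral is over $S'$ or over $S'\cap\cD$.
\end{lemma}

These two lemmas also hold in the \emph{zero-field setting}. There, $S'$ is replaced by $S$, permutations by signed permutations, and the family $\cH_l\subset\Sym^l(\ee^\perp)$ by the single irreducible space $\mathcal M_p\subset\Sym^p(\R^N)$. In particular $\Phi_N\to x_*$ when the field is removed, while \eqref{eq:proxy} gives $\Phi_N\to x_0$ in the field.

\subsection{The cost of weakening one component}\label{sec:engine}

Let $\nu$ be a finite measure and $\phi$ a bounded map into a Euclidean space. Put $L(g)=\log\int e^{g\cdot\phi}d\nu$. Let $g$ be standard Gaussian and let $Y$ be any square-integrable vector coupled to it. For $0<\rho<1$ set
\[
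g^\rho=\rho g+\sqrt{1-\rho^2}\,g',\qquad V=\E[\nabla L(g^\rho)\mid g],
\]
where $g'$ is a standard Gaussian independent of $(g,Y)$. Convexity gives $L(Y)\ge L(g^\rho)+\nabla L(g^\rho)\cdot(Y-g^\rho)$. Integration by parts gives $\E\,\nabla L(g^\rho)\cdot(g-g^\rho)=-(1-\rho)\E\Delta L(g)$. Therefore
\begin{equation}\label{eq:basic}
\E L(Y)\ge\E L(g)-(1-\rho)\sup|\phi|^2+\E\,V\cdot(Y-g).
\end{equation}

Symmetry controls $V$ at every temperature. Let $\psi$ be a second bounded vector-valued map, and let $\Psi(g)=\langle\psi\rangle$ be its average under the weight $e^{g\cdot\phi}d\nu$. Write $\Psi_k$ for the component of $\Psi$ of Hermite degree $k$, so that $\E[\Psi(g^\rho)\mid g]=\sum_k\rho^k\Psi_k(g)$.

\begin{lemma}\label{lem:chaos}
Let a compact group preserve $\nu$ and act orthogonally on the target spaces of $\phi$ and $\psi$, and let both maps be equivariant. With $\pi$ Haar distributed,
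\begin{equation}\label{eq:chaos1}
\E|\Psi_k|^2\le4^kk!\sup_{(y_i),(y_i')}\E_\pi\Big[|\psi(y_0)\cdot\psi(\pi y_0')|\prod_{i=1}^k|\phi(y_i)\cdot\phi(\pi y_i')|\Big].
\end{equation}
Suppose also that $|\phi|^2,|\psi|^2\le CN$. Suppose that $|\phi(y)\cdot\phi(\pi y')|\le\delta$ and $|\psi(y)\cdot\psi(\pi y')|\le\delta'$ with overwhelming probability, uniformly in $y,y'$, where $N^{-C}\le\delta,\delta'\le N^{-c}$. Then, for fixed $k_0$ and $\rho<1$,
\begin{equation}\label{eq:chaos2}
\sum_{k\ge k_0}\rho^{2k}\,\E|\Psi_k|^2=O(\delta'\delta^{k_0}).
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:chaos}. We use it to show that, for $j\ge3$, nothing is cheaper than shrinking $G_j$ uniformly.

\begin{lemma}\label{lem:shrink}
Fix $j\ge3$, coefficients $c_j,\dots,c_p$, a number $0<s<1$, and $z<\cP(s^2c_j^2r^j+\sum_{l>j}c_l^2r^l)$. For large $N$,
\[
\Prob\Big(\frac1N\log\int_{S'}e^{\sqrt N\sum_{l\ge j}c_lG_l(y)}dy\le z\Big)\le e^{-n_j\cJ(s)} .
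\]
The same holds in the zero-field setting, with $j=p$ and $n_j$ replaced by $\binom Np$.
\end{lemma}

\begin{proof}
Let $\Pi_l$ be the projection onto $\cH_l$, and let $\nu$ be the restriction of $dy$ to $\cD$. Let $\phi(y)$ have the components $\sqrt N\,sc_j\Pi_jy^{\otimes j}$ and $\sqrt N\,c_l\Pi_ly^{\otimes l}$ for $l>j$. Take $\psi=\phi$, so that $\Psi=\nabla L$. By Lemma~\ref{lem:cov}, Lemma~\ref{lem:chaos} applies with $\delta=\delta'=CN\eta^j$.

There is no nonzero invariant vector, so $\Psi_0=0$. By Schur's lemma, $\E\nabla^2L$ acts on $\cH_l$ as a scalar $\theta_l$. This Hessian is nonnegative with trace at most $CN$, so $0\le\theta_l\le CN/n_l$. Since $\Psi_1(g)=(\E\nabla^2L)g$, we obtain
\begin{equation}\label{eq:V}
V=\rho\theta_jg_j+V',\qquad\E|V'|^2\le\sum_{l>j}\theta_l^2n_l+O(\delta^3)=O(N^{1-j}+N^{3-1.41j})=o(N^{2-j}).
\end{equation}

Suppose that, along a subsequence, the event has probability $e^{-H}$ with $H<n_j\cJ(s)$. Condition on it, and define $s_1>0$ by $\E|G_j|^2=n_js_1^2$ under the conditioned law. Gaussians maximize entropy at fixed second moment, so $H\ge n_j\cJ(s_1)$. Hence $s<s_1\le C$.

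Let $Y=(G_j/s,G_{j+1},\dots,G_p)$ under the conditioned law, so that $L(Y)\le Nz$. Its relative entropy with respect to the standard Gaussian is
\[
H+n_j\log s+\tfrac12(1-s^2)\E|Y_j|^2\le\tfrac12(1-s^2)\big(\E|Y_j|^2-n_j\big).
\]
Here $\E|Y_j|^2-n_j$ is positive and $O(N^j)$. There is thus a coupling with $\E|Y-g|^2\le\E|Y_j|^2-n_j$, and for this coupling
\[
2\E\,g_j\cdot(Y_j-g_j)=\E|Y_j|^2-n_j-\E|Y_j-g_j|^2\ge0 .
\]
With \eqref{eq:V} and the Cauchy--Schwarz inequality, this gives $\E\,V\cdot(Y-g)\ge-o(N)$. Then \eqref{eq:basic} yields $z\ge N^{-1}\E L(g)-C(1-\rho)-o(1)$, with $C$ independent of $\rho$. For $\rho$ close to $1$ this contradicts Lemma~\ref{lem:typ}. The zero-field proof is identical.
\end{proof}

\subsection{The speeds $N^3,\dots,N^p$}\label{sec:high}

\emph{Lower bound on the probability.} Let $1\le j\le p$, $0<s'<1$ and $x_j(s')<x$. Choose $t$ with $\sup_m[hm+tm^p+A_{j,s'}(m)]<x$. Change the law of the disorder in three ways: shift $G_0$ by $t\sqrt N/b$, multiply $G_1,\dots,G_{j-1}$ by a small positive constant, and multiply $G_j$ by $s'$. By \eqref{eq:proxy}, Lemma~\ref{lem:typ} and equicontinuity in $m$, the new probability of $\{\Phi_N\le x\}$ tends to one.

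The relative entropy of the new law is $O(N)$ if $j=1$, and $n_j\cJ(s')+O(N^{j-1})$ if $j\ge2$. The entropy inequality shows that $I_{1,N}(x)$ is bounded for $x>x_1$. For $j\ge3$ and $x=x_j(s)$, letting $s'\uparrow s$ gives $\limsup I_{j,N}(x)\le\cJ(s)/j!$.

\emph{Upper bound for odd $p$.} Let $x=x_j(s)$ with $j\ge3$. Choose $s<s''<1$ and $x<x'<x_j(s'')$. By \eqref{eq:coerc} and \eqref{eq:proxy}, $\Phi_N\le x$ implies $|t|\le C$ and $\hat\Phi_N\le x'$ for large $N$.

Fix $t$. The event $\{\hat\Phi_N\le x'\}$ is convex and permutation invariant. Its conditional probability given $(G_1,\dots,G_{j-1})$ is therefore a log-concave, permutation-invariant function. Every orbit has average zero, so this function is largest at
\begin{equation}\label{eq:symm}
G_1=\dots=G_{j-1}=0 .
\end{equation}
For each $t$ some $m$ satisfies $hm+tm^p+A_{j,s''}(m)>x'$. By compactness, for $|t|\le C$ we can choose $m$ from a finite set, with a uniform margin $\varepsilon>0$. For this $m$, the event implies $F_m\le\cP(\zeta_{j,s'',m})-\varepsilon$. Under \eqref{eq:symm}, Lemma~\ref{lem:shrink} bounds its probability by $e^{-n_j\cJ(s'')}$. Now let $s''\downarrow s$.

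\emph{Upper bound for even $p$.} Only $j=p$ occurs. The symmetry $u\to-u$ replaces $e^{Nhm}$ by $\cosh(Nhm)\ge1$, so $Z_N$ is at least its zero-field value. Apply Lemma~\ref{lem:shrink} in the zero-field setting, recalling that $x_p(s)=\cP(s^2\xi)$.

\emph{Beyond the last wall.} Each $G_l$ with $l\ge1$ has mean zero on $S'$, by permutation symmetry. So $F_m\ge0$ and $\hat\Phi_N\ge x_p$. For odd $p$, \eqref{eq:coerc} and \eqref{eq:proxy} then exclude $\Phi_N\le x<x_p$ for large $N$. For even $p$ we have $x_p=0\le\Phi_N$.

\subsection{The speed $N^2$}

Here $p$ is odd. Regard $M=G_2/\sqrt N$ and $\tilde M=\tilde G_2/\sqrt N$ as operators on $\ee^\perp$. The spectral measure $\mu_M$ is centered, because $M$ has zero diagonal and $M\ee=0$. The difference $\tilde M-M$ is independent of $M$, and $N^{-1}\Tr(\tilde M-M)^2\to0$ in probability. By the Hoffman--Wielandt inequality, $\mu_M$ inherits from $\mu_{\tilde M}$ the large deviation upper bound with rate $\mathcal I$.

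\emph{Lower bound on the probability.} Let $\mu$ be centered and compactly supported, with $\mathcal I(\mu)<\infty$ and $X(\mu)<x$. Consider the event that every eigenvalue of $\tilde M$ is within $\varepsilon$ of the corresponding quantile of $\mu$. It has probability at least $e^{-N^2(\mathcal I(\mu)+o(1))}$; this is the estimate that proves the lower bound in \cite[Theorem 2.6.1]{AGZ}.

Given this event the eigenvectors are still Haar distributed. As $\mu$ is centered, $\max_i|\tilde M_{ii}|\le2\varepsilon$ with conditional probability tending to one. With $P=1-\ee\ee^{\mathsf T}$, the orthogonal complement of $\cH_2$ in $\Sym^2(\ee^\perp)$ consists of the matrices $P\diag(d_i)P$. So $\tilde M-M=P\diag(d_i)P$, where
\[
(1-2/N)d_i+N^{-2}\sum_kd_k=\tilde M_{ii}.
\]
Hence $\|\tilde M-M\|\le3\varepsilon$ for large $N$.

At a further cost $e^{-O(N)}$, require $|G_1|\le\varepsilon\sqrt N$ and place $t$ near an almost optimal value for $X(\mu)$. Given $(G_0,G_1,G_2)$, replacing $G_l$ by $\tilde G_l$ for $l\ge3$ can only increase the mean of $F_m$, by Jensen's inequality. Concentration and equicontinuity then give $F_m\le\mathcal F_m(\mu)+C\varepsilon$ for all $m$, with conditional probability tending to one. Taking $\varepsilon$ small and using \eqref{eq:proxy}, we get
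\begin{equation}\label{eq:two1}
\limsup I_{2,N}(x)\le I_2(x'')\qquad\text{for all }x''<x .
\end{equation}

\emph{Upper bound.} Let $x<x'$. We symmetrize as in \eqref{eq:symm}, keeping the convex constraints $\|G_l\|_\infty\le C\sqrt N$ for $l\ge2$. It is then enough to bound the probability that these constraints hold and $\hat\Phi_N\le x'$, with $G_1=0$ and $|t|\le C$ fixed. On this event $\mu_M$ lies in the weakly compact set $\mathcal K$ of centered laws on $[-C,C]$.

\emph{Claim.} Let $\mu\in\mathcal K$, $|m|<1$ and $z<\mathcal F_m(\mu)$. There is a neighborhood $U$ of $\mu$ in $\mathcal K$ with the following property. For every $R$ and large $N$, uniformly over $M$ with $\mu_M\in U$, the event
\[
\cE=\{F_m\le z,\ \max_{l\ge3}\|G_l\|_\infty\le C\sqrt N\}
\]
has conditional probability at most $e^{-RN^2}$.

To prove this, approximate $\mu$ in $W_\infty$ by $\sum_iw_i\delta_{\theta_i}$, and take $\alpha$ almost optimal in \eqref{eq:F}. Group the eigenvectors of $M$, in order, into blocks of dimensions $w_iN+O(1)$. Let $P_i$ be the block projections and $\bar\theta_i$ the mean eigenvalues of the blocks. Weak convergence in $\mathcal K$ is $L^1$ convergence of quantile functions. So, for suitable $U$ and $\varepsilon>0$,
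\begin{equation}\label{eq:gap}
a_2(m)\sum_i\alpha_i\bar\theta_i+\frac12\sum_iw_i\log\frac{\alpha_i}{w_i}+\cP_{w,\alpha}(\zeta_{2,0,m})\ge z+\varepsilon .
\end{equation}

Let $\nu$ be uniform on $\{y:|P_iy|^2=\alpha_i\text{ for all }i\}$. Put $g=(\tilde G_l)_{l\ge3}$ and $\phi(y)=\sqrt N(a_l(m)y^{\otimes l})_{l\ge3}$, and let $\Pi$ project onto $\bigoplus_{l\ge3}\cH_l$. If $\Prob(\cE\mid M)>e^{-RN^2}$, let $Y$ have the law of $g$ given $\cE$, coupled so that $\E|Y-g|^2\le2RN^2$. Let $\langle\cdot\rangle$ refer to the weight $e^{g^\rho\cdot\phi}d\nu$. Jensen's inequality gives
\begin{equation}\label{eq:gibbs}
\log\int e^{Na_2y\cdot My+\Pi Y\cdot\phi}d\nu\ge L(g^\rho)+Na_2\langle y\cdot My\rangle+\big[\Pi(g-g^\rho)-(1-\Pi)g^\rho+\Pi(Y-g)\big]\cdot\langle\phi\rangle .
\end{equation}

We take expectations term by term. By invariance under rotations of the blocks, the averaged Gibbs measure is $\nu$. So $\E\langle y\cdot My\rangle=\sum_i\alpha_i\bar\theta_i$. Under $\nu$ every coordinate of $y$ is sub-Gaussian with variance $O(1/N)$, so $y\in\cD$ with overwhelming probability. By integration by parts, the first term in square brackets contributes at least $-C(1-\rho)N$. The second contributes at least $-\int|(1-\Pi)\phi|^2d\nu$, which is $-o(N)$ by Lemma~\ref{lem:cov}.

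The third contributes $\E\,\Pi V\cdot(Y-g)$. Sample $y$ and $y'$ from the Gibbs measures of two copies of $g^\rho$ that are independent given $g$. Apply \eqref{eq:chaos2} to the block rotations, with $\psi=y^{\otimes4}$, $\delta=CN\eta^3$, $\delta'=\eta^4$ and $k_0=0$. It gives $\E(y\cdot y')^4=O(\eta^4)$. By Lemma~\ref{lem:cov},
\[
\E|\Pi V|^2=N\sum_{l\ge3}a_l(m)^2\,\E K_l(y,y')=O(N\eta^3)=o(1).
\]
So the third contribution is $o(N)$.

On $\cE$ the exponent defining $F_m$ is $CN$-Lipschitz. Hence $NF_m$ is at least the left side of \eqref{eq:gibbs} plus $\frac N2\sum_iw_i\log(\alpha_i/w_i)-o(N)$. Together with \eqref{eq:gap}, this gives $z\ge z+\varepsilon-C(1-\rho)-o(1)$. For $\rho$ near $1$ this is a contradiction, and the claim follows.

If $X(\mu)>x'$, choose finitely many $m$ as in Section~\ref{sec:high}. The claim shows that some neighborhood of $\mu$ contributes at most $e^{-RN^2}$, for every $R$. If $X(\mu)\le x'$, then $\mathcal I(\mu)\ge I_2(x')$, and we use the spectral upper bound near $\mu$. A finite cover of $\mathcal K$ gives
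\begin{equation}\label{eq:two2}
\liminf I_{2,N}(x)\ge I_2(x')\qquad\text{for all }x'>x .
\end{equation}
When $x'<x_1$, the law $\mu_{\rm sc}$ is of the first kind, and the same covering argument shows that $\liminf I_{2,N}(x)>0$.

Semicircle laws of small radius show that $I_2$ is finite on $(x_2,\infty)$. By \eqref{eq:two1}, the convex functions $I_{2,N}$ are locally bounded there, hence locally equicontinuous. So \eqref{eq:two1} and \eqref{eq:two2} imply $I_{2,N}\to I_2$. This proves Theorem~\ref{thm:cascade} for $j\ge2$.

\section{Negative replicas and large deviations at speed $N$}\label{sec:neg}

Complete $G$ to a standard Gaussian $\tilde G\in\Sym^p(\R^N)$, and let $\tilde Z_N=e^{N\tilde\Phi_N}$ be the corresponding partition function. The following lemma, proved in Appendix~\ref{app:iso}, lets us work with $\tilde Z_N$.

\begin{lemma}\label{lem:iso}
For fixed $\lambda>0$, $\log\E Z_N^{-\lambda}=\log\E\tilde Z_N^{-\lambda}+o(N)$.
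\end{lemma}

Call an event \emph{negligible} if, for every $R$, its probability is eventually below $e^{-RN}$. We need the Dotsenko--Franz--M\'ezard property of spherical models without field (compare \cite{Jag,Chen23,HS}), and include a short proof.

\begin{lemma}\label{lem:dfm}
For the spherical model with covariance $N\zeta$, where $\zeta'(0)=0$, the event $\{N^{-1}\log Z\le\cP(\zeta)-\varepsilon\}$ is negligible for each $\varepsilon>0$. This is uniform over $\zeta$ with bounded degree and coefficients.
\end{lemma}

\begin{proof}
Write $\log Z=L(g)$ with $\phi(y)\cdot\phi(y')=N\zeta(y\cdot y')$. Apply \eqref{eq:chaos1} to the orthogonal group, with $\psi=\phi$. Since $\zeta(r)=O(r^2)$, H\"older's inequality gives $\E|\Psi_k|^2\le C_k$. Also $\sum_k\E|\Psi_k|^2\le CN$, so $\E|V|^2=o(N)$. If the event had probability at least $e^{-RN}$, the conditioned vector $Y$ could be coupled with $\E|Y-g|^2\le2RN$. This contradicts \eqref{eq:basic} for $\rho$ near $1$.
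\end{proof}

\subsection{Exploring the couplings from the direction of the field}

Put $T=b\tilde G/\sqrt N$ and $z(v)=b\sqrt p\,v^{\otimes(p-1)}$, so that $z(v)\cdot z(v')=\xi'(v\cdot v')$. Fix an integer $n_*\ge1$. We construct subspaces $V_{-1}=0$ and $V_0=\R\ee\subset V_1\subset\cdots$. Write
\[
W_d=V_d\ominus V_{d-1},\qquad U_d=\Sym^{p-1}(V_d)\ominus\Sym^{p-1}(V_{d-1}).
\]
At step $d\ge0$, reveal all components of $\tilde G/\sqrt N$ with at least $p-1$ indices in $V_d$. The new components form two groups:
\begin{itemize}
\item a tensor $\kappa_d$ in the part of $\Sym^p(V_d)$ that has degree at least two in $W_d$;
\item a linear map $B_d:U_d\to V_d^\perp$, which records the components with exactly one index in $V_d^\perp$.
\end{itemize}
Given the past, both have independent $\mathcal N(0,1/N)$ coordinates. Let $S_d=(B_d^{\mathsf T}B_d)^{1/2}$, and identify the range of $B_d$ with $U_d$ through the polar decomposition. Let $W_{d+1}$ be this range together with $n_*$ further orthogonal directions in $V_d^\perp$, chosen from the revealed data. Thus $W_{d+1}\simeq U_d\oplus\R^{n_*}$, and each $V_d$ is identified with a Euclidean space that does not depend on $N$.

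The pairs $\tau_d=(\kappa_d,S_d)$ are independent and tend to $(0,1)$ in probability. From the Gaussian and Wishart densities, any finite number of them satisfy a large deviation principle at speed $N$, with the good convex rate function
\begin{equation}
\mathcal R(\tau)=\sum_d\big[\tfrac12|\kappa_d|^2+\Tr\cJ(S_d)\big].
\end{equation}
For $v\in V_D$, let $v_d$ be its projection on $V_d$, and put $\Delta z_d=z(v_d)-z(v_{d-1})\in U_d$. Then
\begin{equation}\label{eq:Tv}
T(v)=b\sum_{d=0}^D\kappa_d\cdot v^{\otimes p}+\sum_{d=0}^{D-1}(S_d\Delta z_d)\cdot(v_{d+1}-v_d).
\end{equation}
For $w\perp V_D$,
\begin{equation}\label{eq:Tw}
T(v+w)=T(v)+(B_D\Delta z_D)\cdot w+T_D'(v,w),
\end{equation}
where $T_D'$ involves only the components not revealed by step $D$. Given the first steps, up to $D$, and a fixed $v$, the process $y\mapsto NT_D'(v,\sqrt{1-|v|^2}\,y)$ on the unit sphere of $V_D^\perp$ has covariance $N\zeta_{1,0,|v|}$. Define
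\begin{equation}
\Xi_D(\tau)=\sup_{v\in V_D,\ |v|<1}\big[h\,v\cdot\ee+T(v)+A_{1,0}(|v|)\big].
\end{equation}
This is a continuous convex function of $\tau_0,\dots,\tau_D$. It is at least $x_*$ and is nondecreasing in $D$. Let $\Gamma_D=\min[\mathcal R+\lambda\Xi_D]$, the minimum being over $\tau_0,\dots,\tau_D$. We claim that
\begin{equation}\label{eq:primal}
-\lim_{N\to\infty}\frac1N\log\E\tilde Z_N^{-\lambda}=\sup_D\Gamma_D .
\end{equation}

\emph{Lower bound in \eqref{eq:primal}.} We show that $\{\tilde\Phi_N<\Xi_D-\varepsilon\}$ is negligible. Outside an event of probability $e^{-RN}$ we have $\|T\|_\infty\le C_R$. A maximizer $v$ of $\Xi_D$ then stays away from the unit sphere, and $T$ is Lipschitz. Integrating over a thin band around $v$ gives
\[
\tilde\Phi_N\ge h\,v\cdot\ee+\tfrac12\log(1-|v|^2)+\frac1N\log\int e^{NT(v+\sqrt{1-|v|^2}\,y)}dy-o(1).
\]
Condition on steps $0,\dots,D$, which determine $v$. Consider the probability that the normalized logarithm of the integral is at most $T(v)+\cP(\zeta_{1,0,|v|})-\varepsilon/2$. It is an even log-concave function of the coefficient of the linear term in \eqref{eq:Tw}. It is therefore largest when that term vanishes, and then Lemma~\ref{lem:dfm} applies.

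By concentration, $\E\tilde Z_N^{-2\lambda}\le e^{CN}$, so negligible events do not affect \eqref{eq:primal}. Varadhan's lemma now bounds the lower limit in \eqref{eq:primal} from below by $\Gamma_D$. In particular $\sup_D\Gamma_D<\infty$.

\emph{Upper bound in \eqref{eq:primal}.} Compactness of level sets and a diagonal argument give an infinite sequence $\tau^*$ with
\[
\mathcal R(\tau^*)+\lambda\,\Xi^*\le\sup_D\Gamma_D,\qquad\Xi^*=\sup_D\Xi_D(\tau^*).
\]
Replace $\tau_d^*$ by $(0,1)$ for all $d>D$. By \eqref{eq:Tv} and orthogonality, this changes $T$ on the unit ball by at most
\[
b\Big(\sum_{d>D}|\kappa_d^*|^2\Big)^{1/2}+b\sqrt p\,\sup_{d>D}\|S_d^*-1\| .
\]
Since $\mathcal R(\tau^*)<\infty$, this is below $\varepsilon$ for large $D$.

Fix such a $D$ and an integer $K$. Force $\tau_0,\dots,\tau_D$ into a small neighborhood of $\tau_0^*,\dots,\tau_D^*$. This has probability at least $e^{-N(\mathcal R(\tau^*)+o(1))}$. With conditional probability tending to one, the next $K$ steps are close to $(0,1)$, and then $\Xi_{D+K}\le\Xi^*+2\varepsilon$.

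For every $u\in S$ there is $d\in\{D+1,\dots,D+K\}$ such that the projection of $u$ on $W_{d+1}$ has norm at most $K^{-1/2}$. For that $d$, the linear term in \eqref{eq:Tw}, written at level $d$, is at most $CK^{-1/2}$. Hence
\[
\tilde Z_N\le e^{CN/\sqrt K}\sum_{d=D+1}^{D+K}\int_S\exp\big(N[h\,u\cdot\ee+T(u_d)+T_d'(u_d,u-u_d)]\big)\,du,
\]
where $u_d$ is the projection of $u$ on $V_d$. Given steps $0,\dots,d$, the $d$th integral is at most $e^{N(\Xi_d+\varepsilon)}$ with probability tending to one. This follows from \eqref{eq:CS} and concentration on a finite net of values of $u_d$, together with the norm bound for $T_d'$. So $\tilde\Phi_N\le\Xi^*+4\varepsilon+CK^{-1/2}$ with probability at least $e^{-N(\mathcal R(\tau^*)+o(1))}$. Letting $K\to\infty$ and $\varepsilon\to0$ proves \eqref{eq:primal}.

\subsection{Duality and proof of Theorem~\ref{thm:scgf}}

Write $\lambda\Xi_D$ as a supremum over finitely supported positive measures $\sum_a\lambda_a\delta_{v^a}$ of mass $\lambda$. The resulting expression for $\mathcal R+\lambda\Xi_D$ is affine in the measure, and convex and lower semicontinuous in $\tau$. As $|T(v)|\le C(1+\sqrt{\mathcal R})$, we may restrict $\tau$ to a compact level set of $\mathcal R$. The minimax theorem \cite{Fan} then allows us to minimize over $\tau$ first.

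Let $m_a=v^a\cdot\ee$ and $Q^d_{aa'}=v_d^a\cdot v_d^{a'}$. These data form a chain. By \eqref{eq:Tv}, minimizing over $\kappa_d$ gives $-b^2/2$ times the squared norm of the corresponding projection of $\sum_a\lambda_a(v^a)^{\otimes p}$. This is the $d$th term of the middle sum in \eqref{eq:chain}.

To minimize over $S_d$, introduce the operator on $W_{d+1}$
\[
C_d=\sum_a\lambda_a\,(v_{d+1}^a-v_d^a)(\Delta z_d^a)^{\mathsf T}.
\]
The two families of vectors have Gram matrices $Q^{d+1}-Q^d$ and $\xi'(Q^d)-\xi'(Q^{d-1})$. So the nonzero singular values of $C_d$ are the nonzero $s_{d,i}$. The minimum over $S_d$ equals $\Tr\omega(\bar C_d)$, where $\bar C_d$ is the symmetric part of the compression of $C_d$ to $U_d$. The ordered eigenvalues of $\bar C_d$ are at most the ordered singular values of $C_d$. Since $\omega$ is increasing and $\omega(0)=0$,
\[
\Tr\omega(\bar C_d)\le\sum_i\omega(s_{d,i}).
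\]
Equality holds when $C_d$ is symmetric and positive semidefinite, since it is then supported on $U_d$. Thus \eqref{eq:primal} is at most the supremum of \eqref{eq:chain}.

Conversely, any chain with $n\le n_*$ is realized with equality. Start from $v_0^a=m_a\ee$. Given the $v_d^a$, choose increments in $W_{d+1}$ with Gram matrix $Q^{d+1}-Q^d$. By the polar decomposition, a common orthogonal transformation of these increments makes $C_d$ positive semidefinite. The left side of \eqref{eq:primal} does not depend on $n_*$, so it equals the supremum over all chains. Lemma~\ref{lem:iso} completes the proof of Theorem~\ref{thm:scgf}.

We can now finish Theorem~\ref{thm:cascade}. By Section~\ref{sec:very}, the convex nonincreasing functions $I_{1,N}$ are locally bounded on $(x_1,\infty)$ and diverge on $(-\infty,x_1)$. Let $I$ be any subsequential limit on $(x_1,\infty)$. By concentration, $I>0$ below $x_0$ and $I=0$ above it. Since $\Phi_N\ge0$,
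\[
\E Z_N^{-\lambda}=\lambda N\int_0^\infty e^{-N[\lambda x+I_{1,N}(x)]}\,dx,
\]
and therefore
\begin{equation}\label{eq:leg}
\Gamma(\lambda)=\inf_{x>x_1}[\lambda x+I(x)].
\end{equation}
Convex duality identifies $I$ with $I_1$ on $(x_1,x_0)$. This proves the case $j=1$.

\subsection{Coexistence of opposite magnetizations}

We prove Theorem~\ref{thm:fail}. Equation \eqref{eq:leg} gives $\Gamma(\lambda)\ge\lambda x_1$, and $x_1>x_*$ by Lemma~\ref{lem:walls}. On the other hand, both integrands in $\mathcal C_k(m,\gamma_*)$ are nonnegative. Extending the integrals down to zero gives
\[
\mathcal C_k(m,\gamma_*)\le x_*+hm-\tfrac12|k|b^2m^{2p}.
\]
Maximizing over $m$ proves (i).

For (ii), let $\Gamma_N(h)=-N^{-1}\log\E Z_N^{-\lambda}$. Since $\log Z_N$ is jointly convex in $(G,h)$, the function $\Gamma_N$ is convex \cite{Pre}. Its derivative is $\lambda\E_\lambda\langle m\rangle$. Jensen's inequality gives $\Gamma_N(0)\le\lambda(x_*+o(1))$. Hence
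\begin{equation}\label{eq:mpos}
\E_\lambda\langle m\rangle\ge c_0-o(1),\qquad c_0=(x_1-x_*)/h>0 .
\end{equation}

The tilted law has density proportional to $e^{-\mathcal U}$, with $\mathcal U=|G|^2/2+\lambda\log Z_N$. Let $\partial$ be the derivative in $G_0$. Then $\partial\mathcal U=G_0+\lambda b\sqrt N\langle\hat m\rangle$, where $\hat m=(\iota_01)(u)$. We have $|\hat m|\le1$, and $\hat m=m^p+O(N^{-1/2})$ by Lemma~\ref{lem:dec}. Integration by parts gives
\[
\E_\lambda(\partial\mathcal U)^2=\E_\lambda\partial^2\mathcal U\le1+\lambda b^2N .
\]
The tilt decreases the mean of $\Phi_N$, so \eqref{eq:coerc} gives $\E_\lambda|G_0|\le C\sqrt N$ uniformly in $\lambda$. It follows that
\begin{equation}\label{eq:mp}
\E_\lambda|\langle m^p\rangle|\le\lambda^{-1/2}+C/\lambda+o(1).
\end{equation}

As $p$ is odd, $m^p=m_+^p-m_-^p$, where $m_\pm$ are the positive and negative parts. By \eqref{eq:mpos} and Jensen's inequality, $\E_\lambda\langle m_+^p\rangle\ge c_0^p-o(1)$. For large $\lambda$, and then large $N$, \eqref{eq:mp} therefore gives
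\[
\E_\lambda\min\{\langle m_+^p\rangle,\langle m_-^p\rangle\}\ge c_0^p/2 .
\]
Finally, $m_\pm^p\le(c_0/2)^p+\mathbf 1_{\pm m\ge c_0/2}$. This proves (ii).

\section{Discussion}\label{sec:disc}

The field splits the couplings into components of dimensions $1,N,\dots,N^p$, up to constant factors. To raise the free energy, a sample tunes the scalar component and then suppresses the others in order of increasing dimension. For even $p$ the scalar alone can hold the magnetization near zero, where the intermediate components have no effect. For odd $p$, a scalar that penalizes positive magnetizations rewards negative ones. The magnetization then cannot be held at zero, every component matters, and states of both signs compete. This explains both the cascade and the failure of the Parisi ansatz.

A weak field does not remove the very large deviations. Since $x_*\le x_1<x_0\le x_*+h$, the interval with speed $N$ shrinks to a point as $h\to0$.

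We have not treated zero temperature or the values $x=x_j$ themselves. Theorem~\ref{thm:cascade} is proved only for couplings among distinct spins, because Lemma~\ref{lem:iso} compares the two versions of the model only at speed $N$. We have also not decided whether the 1RSB value is correct for even $p$, or for odd $p$ and small $|k|$, nor located the transition. It is natural to conjecture that two groups of replicas always suffice in \eqref{eq:chain}, as the chord construction of the walls suggests.

\appendix

\section{Estimates for the harmonic components}\label{app:cov}

\begin{proof}[Proof of Lemma~\ref{lem:dec}]
Let $\mathsf e_r$ and $\mathsf h_r$ be the elementary and complete symmetric polynomials. By definition,
\[
(\iota_lG_l)(u)=\sqrt{p!}\binom{N-2l}{p-l}^{-1/2}\sum_{\mathsf B}f_{\mathsf B}u_{\mathsf B}\,\mathsf e_{p-l}(u|_{\mathsf B^c}).
\]
Generating functions give $\mathsf e_r(u|_{\mathsf B^c})=\sum_{i=0}^r(-1)^i\mathsf h_i(u|_{\mathsf B})\,\mathsf e_{r-i}(u)$. On $S$ the power sums of degree at least two are bounded by one. Newton's identities therefore give $\mathsf e_r(u)=N^{r/2}(m^r/r!+O(1/N))$.

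The term $i=0$ contributes $[\binom pl^{1/2}m^{p-l}+O(1/N)]\,G_l(u)$, and $G_l(u)=(1-m^2)^{l/2}G_l(y)$. For $i\ge1$, the sum $\sum_{\mathsf B}f_{\mathsf B}u_{\mathsf B}\mathsf h_i(u|_{\mathsf B})$ is a bounded combination of values of the $l$-linear form $G_l$ at entrywise powers of $u$. These vectors have norm at most one, so by polarization the sum is $O(\|G_l\|_\infty)$. Its prefactor is $O(N^{-i/2})$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cov}]
Sum the rank-one operators associated with the spanning products of $\cH_l$, each of which has squared norm $2^l/l!$. By Schur's lemma the sum is a multiple of $\Pi_l$, and the trace determines the multiple. This gives
\[
K_l(y,y')=(1+O(1/N))\sum_{\text{distinct}}\ \prod_{r=1}^l\chi(i_r,j_r),\qquad\chi(i,j)=\frac{(y_i-y_j)(y_i'-y_j')}{2N}.
\]
Here $\sum_{i,j}\chi(i,j)=y\cdot y'$, $\chi(i,i)=0$, and $|\chi|\le2N^{-1.98}$.

Remove the restriction to distinct indices by inclusion--exclusion. Each term factorizes over clusters of pairs linked by a shared index. An isolated pair gives $y\cdot y'$ or zero. A cluster of $r\ge2$ pairs has at most $r+1$ free indices, and gives $O(N^{1-0.98r})=O(\eta^r)$. Both estimates on $K_l$ follow.

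The variable $y\cdot\pi y'$ has mean zero, and a transposition changes it by at most $4N^{-0.98}$. By Azuma's inequality, its absolute value exceeds $\eta$ with probability at most $2e^{-cN^{0.02}}$.

In the zero-field setting the covariance is $\sum_{\text{distinct}}\prod_{r=1}^py_{i_r}y_{i_r}'$. A cluster of size $r\ge2$ gives $\sum_i(y_iy_i')^r=O(N^{1-0.98r})$, as before. The last assertion follows from Hoeffding's inequality for the random signs.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:typ}]
By Jensen's inequality, replacing $G_l$ by $\tilde G_l$ increases the mean logarithm. So \eqref{eq:CS} gives the upper bound.

For the isotropic Hamiltonian, the mean Gibbs weight of $\cD^c$ equals its volume, which tends to zero. By concentration, restriction to $\cD$ therefore does not change the isotropic limit. On $\cD$, the variance of $\tilde G_l(y)-G_l(y)$ is $1-K_l(y,y)=o(1)$. Averaging the restricted partition function over these differences multiplies the one built from the $G_l$ by $e^{o(N)}$. Jensen's inequality now gives the lower bound for the mean. Concentration gives convergence in probability.
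\end{proof}

\section{Hermite expansion of a Gibbs average}\label{app:chaos}

We prove Lemma~\ref{lem:chaos}. Differentiating an average over $r$ replicas inserts the factor $\sum_{i\le r}\phi(y^i)-r\phi(y^{r+1})$. By induction, $\mathsf D=\E\nabla^k\Psi$ is the integral of
\[
\psi(y_0)\otimes\phi(y_1)\otimes\dots\otimes\phi(y_k)
\]
against a signed measure of total variation at most $2^kk!$. Equivariance makes $\mathsf D$ invariant under the group, so $|\mathsf D|^2=\E_\pi[\mathsf D\cdot\pi\mathsf D]$. This is at most $(2^kk!)^2$ times the supremum in \eqref{eq:chaos1}. Since $\E|\Psi_k|^2=|\mathsf D|^2/k!$, we obtain \eqref{eq:chaos1}.

Under the additional assumptions, for $k\le(\log N)^2$ and large $N$ that supremum is at most
\[
\delta'\delta^k+C(k+1)(CN)^{k+1}e^{-N^c}\le2\delta'\delta^k .
\]
In this range the resulting bounds decrease geometrically in $k$, because $4(k+1)\delta\le1/2$. The remaining terms of \eqref{eq:chaos2} sum to at most $CN\rho^{2(\log N)^2}$, which is smaller than any power of $N$.

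\section{Couplings with repeated indices}\label{app:iso}

We prove Lemma~\ref{lem:iso}. Write $\tilde G=G+G'$. The function $G'\mapsto\E_G\tilde Z_N^{-\lambda}$ is log-concave and permutation invariant. So it can only increase when $G'$ is replaced by its permutation average $\bar G'$.

The tensor $\bar G'$ is standard Gaussian in a space of bounded dimension. An orthogonal basis of this space consists of the monomial symmetric polynomials of degree $p$ other than $\mathsf e_p$. Suppose that the monomials of such a polynomial involve $r$ variables, $r_1$ of them to the first power, so that $r_1<r$. Its tensor norm is of order $N^{r/2}$, while its supremum on $S$ is $O(N^{r_1/2})$. Hence $\sqrt N\|\bar G'\|_\infty\le C|\bar G'|$, and
\[
\E\tilde Z_N^{-\lambda}\le\E e^{C|\bar G'|}\,\E Z_N^{-\lambda}\le C\,\E Z_N^{-\lambda}.
\]

For the converse, let $Z_\cD$ and $\tilde Z_\cD$ be the integrals restricted to $\cD$. By Lemma~\ref{lem:cov} in the zero-field setting, $\E_{G'}\tilde Z_\cD\le e^{o(N)}Z_\cD\le e^{o(N)}Z_N$. Jensen's inequality gives $\E Z_N^{-\lambda}\le e^{o(N)}\E\tilde Z_\cD^{-\lambda}$.

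It remains to remove the restriction. Let $\mathbb Q$ and $\mathbb Q'$ be the Gaussian law tilted by $\tilde Z_N^{-\lambda}$ and by $\tilde Z_\cD^{-\lambda}$, and put $w=\tilde Z_\cD/\tilde Z_N$. The potential of $\mathbb Q'$ has Hessian at least the identity. So $\mathbb Q'$ satisfies the logarithmic Sobolev inequality with the Gaussian constant \cite{BGL}. Applied to $d\mathbb Q/d\mathbb Q'\propto w^\lambda$, it gives
\begin{equation}\label{eq:lsi}
\log\frac{\E\tilde Z_\cD^{-\lambda}}{\E\tilde Z_N^{-\lambda}}\le\lambda\,\E_{\mathbb Q}\log\frac1w+\frac{\lambda^2}2\,\E_{\mathbb Q}|\nabla\log w|^2 .
\end{equation}
The law $\mathbb Q$ is invariant under rotations fixing $\ee$. Under the averaged Gibbs measure, $y$ is therefore uniform on $S'$, and $\E_{\mathbb Q}(1-w)\le Ce^{-N^c}$. Moreover,
\[
|\nabla\log w|\le2b\sqrt N(1-w),\qquad\log(1/w)\le CN+C\sqrt N|\tilde G| .
\]
Since $\|d\mathbb Q/d\Prob\|_{L^2}\le e^{CN}$, the moment $\E_{\mathbb Q}|\tilde G|^2$ grows at most polynomially in $N$. Splitting according to whether $w\ge1/2$ shows that the right side of \eqref{eq:lsi} is $O(1)$. This proves the lemma.

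\end{document}
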